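\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\mas}{\mathrm{mas}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Switching budgets and the price of\\ not knowing the feedback graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning with time-varying feedback graphs when the losses are i.i.d.\ and the player may change action at most $S$ times. The graphs are arbitrary, subject to a bound $M\geq2$ on the size of their acyclic subgraphs (for undirected graphs, on their independence number). Rangi and Franceschetti proposed comparing a player that knows all the graphs in advance with one that receives them one at a time. We determine the exponent of the horizon $T$ in the minimax regret of both players, for every $M$ and $S$ and every sufficiently large fixed number of actions. The exponents agree for $M=2$. For $M\geq 3$ they differ at every budget $S\geq M$. In particular, for $S=M,2M,3M,\ldots$ and $M$ large, the familiar exponents $2/3,4/7,8/15,\ldots$ are replaced by $3/4,5/8,9/16,\ldots$ Finally, if the graphs are never revealed, the exponent at $S=M$ is $1-1/(\lceil M/2\rceil+2)$, which tends to one as $M$ grows. All bounds are tight up to logarithmic factors in $T$.
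\end{abstract}

\section{Introduction}
In online learning with feedback graphs, a player selects one of $K$ actions in each of $T$ rounds, and a graph $G_t$ specifies which losses the action reveals in round $t$ \cite{MS,Alon}. Rangi and Franceschetti \cite{RF} studied this problem when changing action is costly. They gave algorithms for the \emph{uninformed} setting, where $G_t$ is disclosed after round $t$, with guarantees in terms of the size $\mas(G_t)$ of the largest acyclic subgraph. They also studied the trade-off between regret and the number of switches. Their paper ends by proposing two further settings: the \emph{partially informed} one, where $G_t$ is disclosed just before round $t$, and the \emph{fully informed} one, where the whole sequence is known from the start. A player that seldom switches would like to select actions that will remain informative, so knowledge of the future graphs should help.

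For adversarial losses, this knowledge does not change the worst-case exponent of $T$. With unit switching cost, regret $\tilde O(T^{2/3})$ needs no side observations, and it cannot be improved even on a known pair of disjoint cliques \cite{Dekel}. The lower bound uses losses that drift on all time scales.

We ask how far the trade-off between regret and switches can be improved when this drift is removed. The losses are then i.i.d., and the adversary keeps control of the graphs. A constant number of switches now suffices for sublinear regret, and the best exponent depends on what the player is told about the graphs.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Budget} & \textbf{Fully informed} & \textbf{Partially informed} & \textbf{Hidden}\\
 & & \textbf{or uninformed} & \\
\midrule
$S<M$ & $1$ & $1$ & $1$\\
$S=M=2$ & $2/3$ & $2/3$ & $2/3$\\
$S=M\geq3$ & $2/3$ & $3/4$ & $1-1/(\lceil M/2\rceil+2)$\\
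$S=2M$, $M\geq 9$ & $4/7$ & $5/8$ & open\\
$S=3M$, $M\geq 21$ & $8/15$ & $9/16$ & open\\
Any $S$ & $1/(2-2^{-\lfloor S/M\rfloor})$ & $\theta(M,S)$ & open for $S>M$\\
\bottomrule
\end{tabular}
\caption{Exponent of $T$ in the minimax regret, for $\mas(G_t)\leq M$ and large fixed $K$.}
\label{tab}
\end{table}

\subsection{Contributions}
Let $\mas(G_t)\leq M$ for all $t$, let $S$ be the switching budget, and put
\[q=\lfloor S/M\rfloor,\qquad \phi_q=\frac{1}{2-2^{-q}}.\]
Table~\ref{tab} summarizes the results.

Our main result is a lower bound $\tilde\Omega(T^{\theta(M,S)})$ in the partially informed setting, where $\theta(M,S)$ is given by an explicit finite recursion. The adversary uses only disjoint unions of $M$ cliques, and changes the graph at most $S+1$ times. We match the bound with an uninformed algorithm. Thus seeing the current graph before acting does not improve the exponent.

Seeing the future graphs does improve it. The fully informed exponent is $\phi_q$, and a fixed graph is a worst case. We show that $\theta(2,S)=\phi_q$, whereas for all $S\geq M\geq3$,
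\[\phi_q<\theta(M,S)\leq \frac12+\frac1{2^{q+1}}.\]
The right-hand inequality is an equality when $S=qM$ and $M\geq3(2^q-1)$.

We also consider the \emph{hidden} setting, where the player sees only the losses that its own action reveals. At $S=M$ we prove matching bounds with exponent $1-1/(\lceil M/2\rceil+2)$. For $M\geq5$, the three columns of Table~\ref{tab} therefore give three different rates for the same graphs, losses and budget.

\subsection{Related Work}
For adversarial losses with switching costs, Dekel et al.\ \cite{Dekel} established the rate $T^{2/3}$ for bandits. Arora, Marinov and Mohri \cite{AMM} obtained bounds for a fixed graph in terms of its domination number. They pointed out an inaccuracy in the lower bound of \cite{RF}, and proved a lower bound in terms of the independence number for evolving graphs. These results concern the factor multiplying $T^{2/3}$. Cesa-Bianchi et al.\ \cite{CB26} recently classified all fixed graphs. Our proofs do not use these bounds or those of \cite{RF}.

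The closest work is that of Simchi-Levi and Xu \cite{SX}. For stochastic bandits without side observations and with $S$ switches, they showed that the exponent is $\phi_{\lfloor (S-1)/(K-1)\rfloor}$. The same exponents govern batched bandits \cite{Perchet,Gao}, and the underlying grid of stage lengths goes back to \cite{CDS}. Our fully informed bounds adapt these arguments and serve as a benchmark. To our knowledge, the exponents in the other settings and the resulting separations are new.

Cohen, Hazan and Koren \cite{CHK} introduced the hidden setting. They showed that with i.i.d.\ losses and unlimited switching, hiding the graphs costs only logarithmic factors. Our algorithms use action elimination \cite{EMM} and move to insufficiently observed actions, as in \cite{CHK}. Lemma~\ref{lem:cover} is a version of the layering argument of \cite{LTW}. Acting at a random time to make an arbitrary sequence predictable is an idea familiar from \cite{Drucker}.

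\section{Problem Formulation}
An \emph{instance} consists of a distribution on $[0,1]^K$ with mean $\mu$ and a sequence of directed graphs $G_1,\ldots,G_T$ on $[K]$ with all self-loops. Both are fixed before the game. The loss vectors $\ell_t$ are independent draws from the distribution. In round $t$ the player selects $i_t$, possibly at random, and observes $(j,\ell_t(j))$ for every edge $i_t\to j$ of $G_t$. It must satisfy $\sum_{t\geq2}\mathbf 1(i_t\neq i_{t-1})\leq S$ on every run. A \emph{visit} is a stretch of rounds between consecutive switches. The expected regret is
\[\EE\sum_{t=1}^T\Big(\mu(i_t)-\min_j\mu(j)\Big),\]
and we call $\mu(i)-\min_j\mu(j)$ the \emph{gap} of $i$. Comparing with the best action in hindsight instead adds $O(\sqrt{T\log K})$ and affects none of our rates.

Let $\mas(G)$ be the largest number of vertices inducing a subgraph with no cycles other than self-loops. For undirected $G$ this is the independence number. We fix $M\geq2$ and require $\mas(G_t)\leq M$ for all $t$. Consequently,
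\begin{equation}\label{eq:mas}
\text{for any actions } a_1,\ldots,a_{M+1} \text{ and any } t,\ G_t \text{ has an edge } a_u\to a_w \text{ with } u<w.
\end{equation}
For distinct actions this follows from the bound on $\mas$, and otherwise from the self-loops.

When selecting $i_t$, the player knows $G_1,\ldots,G_T$ if it is fully informed, $G_1,\ldots,G_t$ if it is partially informed, and $G_1,\ldots,G_{t-1}$ if it is uninformed. In the hidden setting it has only its own observations. It always knows $K,M,S$ and $T$.

Throughout, $K,M,S$ are fixed and $T$ is large. Implicit constants may depend on $K,M,S$. The symbols $\tilde O$, $\tilde\Omega$ and $\gtrsim$ also hide a power of $\log T$ depending on these parameters.

\section{Lower Bounds with a Switching Budget}
We first define the exponent. Consider a player with $s$ switches left, who has $T^x$ observations of each plausible action and whose current action may have gap $T^{-g/2}$. Here $0\leq g\leq x\leq1$.

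\begin{defn}
A \emph{plan} for the state $(s,g,x)$ is a vector $(d_0,\ldots,d_k)\in[0,1]^{k+1}$ with $1\leq k\leq s$ and $d_0=d_k=\max_u d_u$. For $0\leq u\leq k$, let $x_u=x$ if $u<M-1$. Otherwise let $x_u$ be the maximum of $x$ and the $M$-th largest of $d_0,\ldots,d_u$.
\end{defn}

\begin{defn}
Recursively in $s$, define the \emph{value} of a plan as
\begin{equation}\label{eq:value}
\max\Big\{d_0-\frac g2,\ \max_{1\leq u\leq k}\big[d_u-d_0+v_{s-u}(x_{u-1},x_u)\big]\Big\},
\end{equation}
and let $v_s(g,x)$ be the minimum of $1-g/2$ and the values of all plans. In particular $v_0(g,x)=1-g/2$. We set $\theta(M,S)=v_S(0,0)$.
\end{defn}

A plan describes visits of lengths $T^{d_0},\ldots,T^{d_k}$. The first visit costs $T^{d_0-g/2}$ and conceals the timing of the others. The adversary can make the graph change during visit $u$ with probability about $T^{d_u-d_0}$, and the player must then start again with $s-u$ switches.

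Each $x_u$ is nondecreasing and $1$-Lipschitz in $x$ and in each entry of the plan. Induction on $s$ therefore shows that the minimum is attained, that $v_s(g,x)\geq1/2$, that $v_s(g,x)$ is nonincreasing in $s$, $g$ and $x$, and that
\begin{equation}\label{eq:lip}
|v_s(g,x)-v_s(g',x')|\leq\tfrac12\max\{|g-g'|,|x-x'|\}.
\end{equation}

\begin{theorem}\label{thm:online}
Let $K>(M(S+1))^{S+1}$. Every partially informed strategy with at most $S$ switches has expected regret $\tilde\Omega(T^{\theta(M,S)})$ on some instance.
\end{theorem}

The following informal argument explains the case $M=S=3$. The graph consists of three cliques. A player aiming at regret $R$ must visit all three within about $R$ rounds, and needs its last switch to settle on an action. Suppose that its second visit lasts $m$ rounds. The resulting uncertainty about the second clique costs $T/\sqrt m$. On the other hand, the adversary can redraw the cliques at a random time, which falls in the second visit with probability about $m/R$. The unseen actions are then spread over three new cliques, and two switches do not suffice to inspect them and settle. Hence $R\gtrsim T/\sqrt m+Tm/R$, which gives $R\gtrsim T^{3/4}$.

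A fully informed player cannot be surprised in this way. For that player we have the following bound.

\begin{theorem}\label{thm:full}
Let $K\geq M(S+2)$. Every fully informed strategy with at most $S$ switches has expected regret $\tilde\Omega(T^{\phi_q})$ on some instance with a fixed graph.
\end{theorem}

In the hidden setting, the adversary may also alter the parts of the graph that the player is not looking at. It can do so periodically, on any time scale.

\begin{theorem}\label{thm:hidden}
Let $S=M\geq3$, $K\geq2M+2$ and $h=\lceil M/2\rceil$. Every strategy in the hidden setting has expected regret $\tilde\Omega(T^{1-1/(h+2)})$ on some instance.
\end{theorem}

In all three theorems the losses are independent Bernoulli variables and every graph is a disjoint union of $M$ cliques. The instances are thus equi-informational in the sense of \cite{RF}.

\section{Algorithms with a Switching Budget}\label{sec:alg}
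Our three algorithms agree on where to move, and differ only in when they move.

All actions are initially \emph{active}. An action with $n$ observations has a confidence interval of radius $\sqrt{\ln(KT)/n}$ around its empirical mean; for $n=0$ the interval is the real line. After each round, an action is permanently deactivated if its interval lies entirely above that of an active action. To \emph{move} means to select an active action with the fewest observations. We count each move as a switch, and as the start of a new visit, even if the action stays the same. The first action is arbitrary.

The player has \emph{precision} $x$ if $x=0$ or if every active action has at least $T^x$ observations. Precision is never lost, and it is gained through the next lemma.

\begin{lemma}\label{lem:cover}
Suppose that there is a graph $G$ such that $M$ different visits each contain at least $m\geq1$ rounds with $G_t=G$. After these rounds, every active action has at least $m$ observations.
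\end{lemma}

Let $\Gamma=2^{K^2}$, which bounds the number of graphs on $[K]$.

\paragraph{Uninformed setting.}
The player calls $\textsc{Run}(S,0,0)$ in Algorithm~\ref{alg}. It waits until the count of some graph reaches a random threshold, and then measures its visits in appearances of that graph. Because the threshold is random, the graph is unlikely to disappear during a short visit.

\begin{algorithm}[t]
\caption{Random Threshold Elimination: $\textsc{Run}(s,g,x)$}\label{alg}
\begin{algorithmic}
\If{$v_s(g,x)=1-g/2$}
\State Keep the current action until the game ends.
\EndIf
\State Take a plan $(d_0,\ldots,d_k)$ of value $v_s(g,x)$, and set $n_u=\lceil T^{d_u}\rceil$.
\State Let the window be the next $2\Gamma n_0$ rounds. Draw $U$ uniformly from $\{n_0+1,\ldots,2n_0\}$.
\State Keep the current action until some graph $G$ has appeared $U$ times in the window.
\For{$u=1,\ldots,k$}
\State Move. Stay until $G$ has appeared $n_u$ more times or the window is exhausted.
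\State Let $z\in\{0,\ldots,n_u\}$ be the number of appearances of $G$ since the move.
\If{$z<n_u$ or $u=k$}
\State Let $x'$ be the value of $x_u$ when $d_u$ is replaced by $\min\{d_u,\log_T\max\{z,1\}\}$.
\State Hand the rest of the game to $\textsc{Run}(s-u,x_{u-1},x')$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Fully informed setting.}
Let $\lambda_j=\phi_q(2-2^{1-j})$. The player uses $q$ consecutive windows, the $j$-th of length $M\Gamma\lceil T^{\lambda_j}\rceil$. It cuts window $j$ into $M$ visits, each containing at least $T^{\lambda_j}$ appearances of the most frequent graph of that window. It moves at the end of each of these $qM$ visits and never again.

\paragraph{Hidden setting.}
Let $S=M$, $h=\lceil M/2\rceil$ and $b=\lceil T^{1/(h+2)}\rceil$. Put $n_0=0$ and $n_j=b^{j+1}$ for $1\leq j\leq h$. The player draws a center $c$ uniformly from $\{n_h+1,\ldots,2n_h\}$ and forms $M$ consecutive intervals
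\begin{align*}
I_{h+1-j}(c)&=(c-n_j,\,c-n_{j-1}], &&1\leq j\leq h,\\
I_{h+j}(c)&=(c+n_{j-1},\,c+n_j], &&1\leq j\leq M-h.
\end{align*}
It moves at the end of each interval and at no other time. Its visits thus shrink geometrically toward the center and then grow again.

\begin{theorem}\label{thm:upper}
For every $K$, the algorithms above make at most $S$ switches, and on every instance:\\
$(i)$ the uninformed algorithm has expected regret $O(T^{\theta(M,S)}\sqrt{\log T})$;\\
$(ii)$ the fully informed algorithm has expected regret $O(T^{\phi_q}\sqrt{\log T})$;\\
$(iii)$ the algorithm for the hidden setting has expected regret $O(T^{1-1/(h+2)}\sqrt{\log T})$.
\end{theorem}

These bounds match Theorems~\ref{thm:online}, \ref{thm:full} and \ref{thm:hidden} respectively. For $M=2$, part $(iii)$ is matched by Theorem~\ref{thm:full}.

\section{Evaluation of the Exponent}
We now compare $\theta(M,S)$ with the fully informed exponent.

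\begin{theorem}\label{thm:values}
Write $S=qM+r$ with $0\leq r<M$.\\
$(i)$ If $q=0$ or $M=2$, then $\theta(M,S)=\phi_q$.\\
$(ii)$ If $q\geq1$ and $M\geq3$, then $\phi_q<\theta(M,S)\leq\frac12+2^{-q-1}$.\\
$(iii)$ If $q\geq1$ and $r\leq(M+3)2^{-q}-3$, then $\theta(M,S)=\frac12+2^{-q-1}$.
\end{theorem}

Since $\phi_{q-1}=\frac12+1/(2^{q+1}-2)$, the exponent in $(iii)$ is only slightly below $\phi_{q-1}$ for large $q$. In this range, ignorance of the future graphs costs almost as much as losing $M$ switches.

Unlike $\phi_q$, the exponent $\theta(M,S)$ is not a function of $q$ alone. For example, $\theta(3,3)=3/4$, while the plan $\frac1{40}(27,24,26,27)$ shows that $\theta(3,4)\leq27/40$.

\section{Conclusion}
With i.i.d.\ losses and a hard switching budget, the uninformed and partially informed settings have the same regret exponent. For $S\geq M\geq3$ the fully informed setting has a smaller one. Never revealing the graphs can raise the exponent arbitrarily close to one.

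Three questions remain. We have not determined the exponent in the hidden setting for $S>M$. Theorem~\ref{thm:online} needs a number of actions exponential in $S$, and our constants are exponential in $K^2$, so the joint dependence on $K$ and $T$ is open. Finally, one may ask how many rounds of lookahead are needed to attain the fully informed rate.

\begin{thebibliography}{99}\small
\bibitem{Alon} N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. \emph{SIAM Journal on Computing}, 2017.
\bibitem{AMM} R. Arora, T. V. Marinov and M. Mohri. Bandits with feedback graphs and switching costs. \emph{NeurIPS}, 2019.
\bibitem{CB26} N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco and T. Koren. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026.
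\bibitem{CDS} N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. \emph{NeurIPS}, 2013.
\bibitem{CHK} A. Cohen, T. Hazan and T. Koren. Online learning with feedback graphs without the graphs. \emph{ICML}, 2016.
\bibitem{Dekel} O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}, 2014.
\bibitem{Drucker} A. Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 2013.
\bibitem{EMM} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
\bibitem{Gao} Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem{LTW} T. Lykouris, \'E. Tardos and D. Wali. Feedback graph regret bounds for Thompson Sampling and UCB. \emph{ALT}, 2020.
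\bibitem{MS} S. Mannor and O. Shamir. From bandits to experts: on the value of side-observations. \emph{NeurIPS}, 2011.
\bibitem{Perchet} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 2016.
\bibitem{RF} A. Rangi and M. Franceschetti. Online learning with feedback graphs and switching costs. \emph{AISTATS}, 2019. arXiv:1810.09666.
\bibitem{SX} D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. \emph{Management Science}, 2023. arXiv:1905.10825.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:online}}\label{app:online}
In the lower bounds all losses are independent Bernoulli variables, and a strategy is a deterministic function of a random seed and of the player's information. Put $\epsilon(x)=T^{-x/2}/\ln T$. The means start at $1/2$ and are changed $O(1)$ times by at most $\epsilon(0)$, so they stay in $[1/4,3/4]$. We need a change of measure that applies to rare events.

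\begin{lemma}\label{lem:change}
Fix a strategy, a graph sequence and $x\in[0,1]$. Let $\mu,\mu'\in[1/4,3/4]^K$ agree outside a set $A$ and differ by at most $\epsilon(x)$ on $A$. Let $E$ be determined by the seed and the observations up to a stopping time. Suppose that on $E$ each action of $A$ has been observed $O(T^x)$ times by then. If $\PP_\mu(E)\geq T^{-O(1)}$, then $\PP_{\mu'}(E)=\Omega(\PP_\mu(E))$.
\end{lemma}
\begin{proof}
Give each action a list of $T$ independent losses, one of which is read at each observation. Let $m=O(T^x)$, $m\leq T$, bound the observation counts in the hypothesis. For an action of $A$, the log-likelihood ratio of $\mu$ to $\mu'$ on one entry has absolute value at most $4\epsilon(x)$ and $\PP_\mu$-mean at most $6\epsilon(x)^2$.

We have $m\epsilon(x)^2=O(1/\ln^2T)$. By Hoeffding's inequality and a union bound, the first $m$ partial sums of these ratios are at most $1$ in every list, except with probability $KTe^{-\Omega(\ln^2T)}\leq\PP_\mu(E)/2$. Hence the part of $E$ on which the likelihood ratio at the stopping time is at most $e^K$ has probability at least $\PP_\mu(E)/2$. This gives $\PP_{\mu'}(E)\geq e^{-K}\PP_\mu(E)/2$.
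\end{proof}

Fix a partially informed strategy and let $K_s=(M(S+1))^{s+1}$. A \emph{position} of type $(s,g,x)$ consists of a round $\tau\leq(S-s+1)T/(2S+2)$, graphs $G_1,\ldots,G_\tau$, means $\mu$, a set $A$ of at least $K_s$ actions, an action $a_0\notin A$, and an event $E$ depending only on $i_1,\ldots,i_\tau$, such that:
\begin{enumerate}
\item[(a)] the actions in $A$ have gap $0$, all others have gap at least $\epsilon(x)$, and $a_0$ has gap at least $\epsilon(g)$;
\item[(b)] on $E$, we have $i_\tau=a_0$, the player has $s$ switches left, and each action of $A$ has been observed $O(T^x)$ times.
\end{enumerate}
Its \emph{weight} is $p=\PP_\mu(E)$, and we require $p\geq T^{-O(1)}$. Because the player is only partially informed, $p$ does not depend on the graphs after round $\tau$.

We prove by induction on $s$ that \emph{if there is a position of type $(s,g,x)$ and weight $p$, then some instance has regret $\gtrsim pT^{v_s(g,x)}$}. This implies the theorem. Indeed, take $\tau=1$ and any union $G_1$ of $M$ cliques. Let $a_0$ be the most likely first action, give it mean $1/2+\epsilon(0)$, and give the other actions mean $1/2$. This is a position of type $(S,0,0)$ and weight at least $1/K$.

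\paragraph{The current visit.}
Partition $[K]$ into $M$ cliques, each containing at least $K_s/M\geq K_{s-1}+S$ actions of $A$. Provisionally use this graph in all rounds after $\tau$. Let visit $0$ be the current visit, counted from round $\tau$ inclusive, and let $D_u$ be the length of visit $u$. There is a power of two $n=T^{d_0}$ such that $E_0=E\cap\{n\leq D_0<2n\}$ has probability $\gtrsim p$. By (a), this instance has regret
\begin{equation}\label{eq:first}
\gtrsim pT^{d_0-g/2}.
\end{equation}
If $n\geq T/(2S+2)^2$, this is $\gtrsim pT^{1-g/2}$ and we are done. Assume otherwise. Then up to $S+1$ visits, each shorter than $2n$, end before round $T$. In particular another visit follows on $E_0$, so this case cannot occur for $s=0$.

\paragraph{Extracting a plan.}
Starting from $\mu_0=\mu$, we construct actions $a_u$, numbers $d_u$, means $\mu_u$ and events $E_u$ with $\PP_{\mu_u}(E_u)\gtrsim p$. For a clique $Q$, define its level
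\[L_u(Q)=\max\big(\{x\}\cup\{d_w: 0\leq w\leq u,\ a_w\in Q\}\big).\]
On $E_u$, each action of $A\cap Q$ will have been observed $O(T^{L_u(Q)})$ times by the end of visit $u$. Stage $u\geq1$ has three steps.
\begin{enumerate}
\item Choose $a_u$ so that the event $F_u=E_{u-1}\cap\{\text{visit $u$ uses }a_u\}$ has $\mu_{u-1}$-probability $\gtrsim p$. Let $Q_u$ be the clique of $a_u$.
\item If $a_u\in A$, raise its mean by $\epsilon(L_{u-1}(Q_u))$; otherwise change nothing. Call the result $\mu_u$. Lemma~\ref{lem:change}, applied at the last round of visit $u-1$, gives $\PP_{\mu_u}(F_u)\gtrsim p$. In both cases, using (a) in the second,
\begin{equation}\label{eq:gap}
a_u\text{ has gap at least }\epsilon(L_{u-1}(Q_u))\text{ under }\mu_u.
\end{equation}
\item Split $F_u$ into the part where $D_u\geq n$ and the parts where $2^j\leq D_u<2^{j+1}\leq n$. Let $E_u$ be the most likely part under $\mu_u$. If it is the first, set $k=u$ and $d_k=d_0$, retain only the first $n$ rounds of visit $k$, and stop. Otherwise set $T^{d_u}=2^j$ and continue.
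\end{enumerate}
As long as the construction continues, the game has not ended and the player must switch again. It therefore stops at some $k\leq s$, and $(d_0,\ldots,d_k)$ is a plan. Its value is at least $v_s(g,x)$. If the maximum in \eqref{eq:value} is $d_0-g/2$, then \eqref{eq:first} completes the proof. Otherwise fix $u\geq1$ with
\begin{equation}\label{eq:choice}
d_u-d_0+v_{s-u}(x_{u-1},x_u)\geq v_s(g,x),
\end{equation}
and return to the means $\mu_u$.

\paragraph{Interrupting visit $u$.}
On $E_u$, visit $u$ occupies at least $T^{d_u}$ of the $(2S+2)n$ rounds after $\tau$. By averaging, one of these rounds, $\tau'$, is such that
\[E'=F_u\cap\{\tau'\text{ is among the first $2T^{d_u}$ rounds of visit }u\}\]
has probability $\gtrsim pT^{d_u-d_0}$. The event $E'$ depends only on $i_1,\ldots,i_{\tau'}$, and $\tau'\leq\tau+T/(2S+2)$.

Let $g'=\min_QL_{u-1}(Q)$ and $x'=\min_QL_u(Q)$. Raising all $M$ levels above a number that is at least $x$ takes $M$ entries of the plan above that number. Hence $g'\leq x_{u-1}$ and $x'\leq x_u$, and clearly $g'\leq x'$. Take a clique $Q$ with $L_u(Q)=x'$ and put $A'=(A\cap Q)\setminus\{a_1,\ldots,a_u\}$, so that $|A'|\geq K_{s-1}$. Lower the means on $A'$ by $\epsilon(x')$. By Lemma~\ref{lem:change}, $E'$ still has probability $\gtrsim pT^{d_u-d_0}$.

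Every action outside $A'$ now has gap at least $\epsilon(x')$. We claim that $a_u$ has gap at least $\epsilon(g')$. This is immediate if $x'=g'$. If $x'>g'$, then visit $u$ raised the minimum level, so $L_{u-1}(Q_u)=g'$ and \eqref{eq:gap} applies.

We have obtained a position of type $(s-u,g',x')$ at round $\tau'$. By induction, some instance has regret $\gtrsim pT^{d_u-d_0+v_{s-u}(g',x')}$. By monotonicity and \eqref{eq:choice}, this is at least $pT^{v_s(g,x)}$. \qed

\section{Proof of Theorem \ref{thm:full}}
Use a fixed union of $M$ cliques, each of size at least $S+2$, and start with all means equal to $1/2$. Number the visits from $0$. Apply the three steps of Appendix~\ref{app:online} for $u=0,1,\ldots$, with $A=[K]$, $x=0$, $L_{-1}=0$ and $E_{-1}$ the sure event. In step 3, split only according to the dyadic range of $D_u$, and stop when $T^{d_u}\geq T/(2S+2)$. This happens at some $k\leq S$, and $\PP_{\mu_u}(E_u)\gtrsim1$ for every $u\leq k$.

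Let $g_u=\min_QL_{u-1}(Q)$. For each $u\leq k$, some instance has regret $\gtrsim T^{d_u-g_u/2}$. If $Q_u$ attains the minimum, this follows from \eqref{eq:gap}. Otherwise, take an unvisited action in a clique attaining the minimum and lower its mean by $\epsilon(g_u)$. Visit $u$ does not observe this action, so Lemma~\ref{lem:change} applies to $E_u$ and gives the same bound.

Put $\rho=\max_{u\leq k}(d_u-g_u/2)\geq0$. Any $M-1$ visits miss some clique. Thus $g_u=0$ for $u<M$, and $g_u\leq\max_{w\leq u-M}d_w$ otherwise. Induction on $u$ gives $d_u\leq\rho(2-2^{-\lfloor u/M\rfloor})$. Since $d_k\geq1-O(1/\ln T)$ and $k\leq S$, we obtain $\rho\geq\phi_q-O(1/\ln T)$. \qed

\section{Proof of Theorem \ref{thm:hidden}}
Put $b=T^{1/(h+2)}$ and $n=\lceil b^{h+1}\rceil$. We seek regret $\gtrsim T/b$.

Partition $[K]$ into $M+1$ groups of size at least two. The \emph{reference run} is the run of the strategy when each group is a separate clique and all means are $1/2$. This graph is not admissible, but merging any two groups into one clique makes it admissible. (If the strategy is undefined on some history, let it keep its action.)

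Number the visits $1,\ldots,M+1$, padding if necessary with empty visits that repeat the last action. Let $t_u$ be the last round of visit $u$. Fix an event of constant probability on which the visits use fixed actions $a_1,\ldots,a_{M+1}$ and one fixed case below occurs. Let $Q_u$ be the group of $a_u$. Choose a group $Q_0$ different from $Q_1,\ldots,Q_M$ and an action $j\in Q_0\setminus\{a_{M+1}\}$.

In Cases 1, 2 and 4 we give $j$ mean $0$, and couple the seed and all other losses with the reference run. The two runs agree as long as the player's clique is a single group other than $Q_0$. If they agree through round $t_M$, the player never selects $j$ and its regret is $T/2$.

\medskip\noindent\textit{Case 1: $t_{M-1}\geq n$.} Merge two groups outside $Q_1,\ldots,Q_{M-1}$. The runs agree through round $n$, so the regret is $\Omega(n)=\Omega(T/b)$.

\medskip\noindent\textit{Case 2: $Q_1,\ldots,Q_M$ are not distinct.} Merge two groups outside this list. The runs agree through round $t_M$, so the regret is $\Omega(T)$.

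\medskip In the remaining cases $t_{M-1}<n$ and $Q_1,\ldots,Q_M$ are distinct. Note that $2\leq h\leq M-1$.

\medskip\noindent\textit{Case 3: $t_h-t_{h-1}\leq b^2$.} Merge $Q_M$ with $Q_0$ and keep all means at $1/2$. This affects neither the first $M-1$ visits nor the choice of $a_M$. In the new instance, restrict to a sub-event of constant probability on which the final action is fixed. Take a different action $j'\in Q_h$ and lower its mean by $1/(b\ln T)$. It is observed at most $b^2$ times by the end of visit $M$, so by Lemma~\ref{lem:change} the event keeps constant probability. On this event $j'$ is played at most $b^2$ times. The regret is $\gtrsim T/b$.

\medskip\noindent\textit{Case 4: $t_h-t_{h-1}>b^2$.} Let $W_0=n$ and $W_u=t_{M-u}-t_u$ for $1\leq u\leq h-1$. Thus $W_u$ counts the rounds strictly between visit $u$ and visit $u'=M+1-u$. Since $W_{h-1}>b^2$, we have $W_{h-1}/W_0\geq b^{-(h-1)}/2$. Some $u$ therefore satisfies $W_u\geq W_{u-1}/(2b)$. At the cost of a factor $O(\log T)$ in probability, fix this $u$ and a power of two $m$ with $m/2<W_{u-1}\leq m$.

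Let $H$ be the graph merging $Q_0$ with $Q_{u'}$, and $H'$ the graph merging $Q_0$ with $Q_u$. We use only these two graphs. The runs agree through round $t_M$ provided that the graph is $H$ throughout visit $u$ and $H'$ throughout visit $u'$. We draw the graph sequence independently of the reference run, as follows.

If $u=1$, use $H$ up to a uniformly random round in $[n]$ and $H'$ afterwards. The condition holds when this round lies in $(t_1,t_{M-1}]$, which has probability $W_1/n\geq1/(2b)$.

If $u\geq2$, alternate $H$ and $H'$ in blocks of $m$ rounds, with a uniformly random phase. Visits $u,\ldots,u'$ have total length $W_{u-1}\leq m$. So the condition holds when a block of $H$ ends in $(t_u,t_{M-u}]$, which has probability $W_u/(2m)\geq1/(8b)$.

In both cases the regret averaged over the graph sequence is $\gtrsim T/b$. The same bound holds for some fixed sequence. \qed

\section{Proof of Lemma \ref{lem:cover}}
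Let $a_1,\ldots,a_M$ be the actions of the visits, in order. Suppose that an active action $a_{M+1}$ still has fewer than $m$ observations. It was active at every earlier move, so each of $a_2,\ldots,a_M$ had fewer than $m$ observations when it was selected. Hence $G$ has no edge $a_u\to a_w$ with $u<w$, contradicting \eqref{eq:mas}. \qed

\section{Proof of Theorem \ref{thm:upper}}
The bounds on the number of switches hold by construction. Whether an action is observed in round $t$ is decided independently of $\ell_t$, so its successive observations are i.i.d. By Hoeffding's inequality, all confidence intervals are valid at all times with probability at least $1-2/(KT)$. The complement contributes $O(1)$ to the regret.

On the good event an optimal action stays active. If all active actions have at least $m\geq1$ observations, then each has gap at most $\kappa/\sqrt m$, where $\kappa=4\sqrt{\ln(KT)}$. In particular,
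\begin{equation}\label{eq:prec}
\text{an action selected at precision $x$ has gap at most }\kappa T^{-x/2}.
\end{equation}
The times of the moves do not depend on the losses. To define them near the horizon, extend the graph sequence by repeating $G_T$; only the first $T$ rounds are charged.

\paragraph{Part $(i)$.}
Whenever $\textsc{Run}(s,g,x)$ is called, the player has precision $x$ and its current action was selected at precision $g$. This holds for the first call. It passes to the next call by Lemma~\ref{lem:cover}, because each visit $w<u$ contains at least $T^{d_w}$ appearances of $G$, and visit $u$ contains $z$.

Charge $T^{-g/2}$ for each round played by a call with parameters $(s,g,x)$. By \eqref{eq:prec} and $g\leq x$, the regret on the good event is at most $\kappa$ times the total charge. We show by induction on $s$ that the expected charge of a call and all its successors is $O(T^{v_s(g,x)})$, uniformly in $g$, $x$, the starting round and the graphs.

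This is clear if the call never moves. Otherwise its own charge is $O(T^{d_0-g/2})$. If it completes visit $k$, its successors cost $O(T^{v_{s-k}(x_{k-1},x_k)})$. Both exponents occur in \eqref{eq:value}.

It remains to treat the endings $(u,z)$ with $z<n_u$. Such an ending requires that some graph appear exactly $U+n_1+\dots+n_{u-1}+z$ times in the window. The counts of the graphs in the window do not depend on $U$, so this has probability at most $\Gamma/n_0$. Moreover $T^{x_u-x'}\leq n_u/\max\{z,1\}$. By \eqref{eq:lip} and induction, the endings in visit $u$ contribute at most a constant times
\[\frac{\Gamma}{n_0}\sum_{z=0}^{n_u-1}\sqrt{\frac{n_u}{\max\{z,1\}}}\;T^{v_{s-u}(x_{u-1},x_u)}
\leq 6\Gamma\,T^{d_u-d_0+v_{s-u}(x_{u-1},x_u)}\leq6\Gamma\,T^{v_s(g,x)}.\]
Summing over $u$ completes the induction.

\paragraph{Part $(ii)$.}
By Lemma~\ref{lem:cover}, the player has precision $\lambda_j$ after window $j$. We have $\lambda_0=0$, $\lambda_{q+1}=1$ and $\lambda_j-\lambda_{j-1}/2=\phi_q$. By \eqref{eq:prec}, each window and the final visit cost $O(\kappa T^{\phi_q})$.

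\paragraph{Part $(iii)$.}
Let $N$ be the smallest number of observations of an active action at the last move. We claim that for every integer $m\geq1$,
\begin{equation}\label{eq:tail}
\PP(N<m)=O(1/b+m/b^2).
\end{equation}
Given this claim,
\[\EE\min\{1,N^{-1/2}\}\leq\PP(N<1)+\sum_{i\geq0:\,2^i\leq b^2}2^{-i/2}\,\PP(N<2^{i+1})+\frac1b=O(1/b).\]
The regret is then at most $3n_h+O(\kappa T/b)$, as required.

To prove \eqref{eq:tail}, fix one of the $K^{M+1}$ possible action sequences $a_1,\ldots,a_{M+1}$. Using \eqref{eq:mas}, give each round $t$ a color $u\in[M]$ such that $G_t$ has an edge $a_u\to a_w$ for some $w>u$. This coloring does not depend on the center. Suppose that the player follows this sequence and $N<m$. As in Lemma~\ref{lem:cover}, every $a_w$ with $w\geq2$ had fewer than $m$ observations when selected. Hence, for every $u$, the interval $I_u(c)$ contains fewer than $m'=Mm$ rounds of color $u$. Call a center with this last property \emph{bad}. It suffices to bound the fraction of bad centers.

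Let $J(c)=(c-n_1,c+n_1]$. For $u\notin\{h,h+1\}$, say that a bad center has \emph{type} $u$ if $J(c)$ contains at least $m'$ rounds of color $u$. Let $j\geq2$ be the index appearing in the definition of $I_u$. Two centers of type $u$ cannot be at a distance in $[n_{j-1}+n_1,\,n_j-n_1]$, since the interval $J$ of one would lie inside the interval $I_u$ of the other. So any $n_j-n_1$ consecutive integers contain at most $n_{j-1}+n_1$ centers of type $u$. These centers form a fraction $O(1/b)$ of the range.

Now let $c<c'\leq c+n_1$ be bad centers with no type. The interval $(c,c']$ lies in $I_{h+1}(c)$, so it has fewer than $m'$ rounds of color $h+1$. It also lies in $I_h(c')\subseteq J(c')$, so it has fewer than $m'$ rounds of each other color. Thus $c'-c<Mm'$. The bad centers with no type therefore form a fraction $O(m/n_1)=O(m/b^2)$. This proves \eqref{eq:tail}. \qed

\section{Proof of Theorem \ref{thm:values}}
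\paragraph{A general lower bound.}
We first show that, with $q=\lfloor s/M\rfloor$,
\begin{equation}\label{eq:general}
v_s(g,x)\geq\frac12+\frac{1-x}{2^{q+2}-2},
\end{equation}
and that the inequality is strict if $M\geq3$, $q\geq1$ and $x<1$. At $x=0$ the right side equals $\phi_q$.

The case $x=1$ is clear, so assume $x<1$. Put $\rho=v_s(g,x)\geq1/2$, and define the strictly increasing sequence $\lambda_0=x$, $\lambda_{j+1}=\rho+\lambda_j/2$. We follow a path of states starting at $(s,g,x)$. At a state $(s-p,g',x')$, stop if $v_{s-p}(g',x')=1-g'/2$. Otherwise take an optimal plan, cut it at the first $k\geq1$ with $d_k=d_0$, and go to $(s-p-k,x_{k-1},x_k)$. By \eqref{eq:value}, the function $v$ is at most $\rho$ along the path.

We claim that $g'\leq\lambda_{\lfloor p/M\rfloor}$ and $x'\leq\lambda_{\lfloor(p+1)/M\rfloor}$ at every state. This holds initially. If it holds at the current state, then $d_0\leq\rho+g'/2\leq\lambda_{\lfloor p/M\rfloor+1}$. For each $u$, either $x_u=x'$, or $u\geq M-1$ and $x_u\leq d_0$. In both cases $x_u\leq\lambda_{\lfloor(p+u+1)/M\rfloor}$, which gives the claim at the next state. At the final state, $1\leq\rho+g'/2\leq\lambda_{q+1}=2\rho-(2\rho-x)2^{-q-1}$. This rearranges to \eqref{eq:general}.

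Only two entries of a cut plan equal $d_0$. If $M\geq3$, the second alternative therefore gives $x_u<d_0$. The same induction shows that each of the bounds on $g'$ and $x'$ by a $\lambda_j$ with $j\geq1$ is strict. For $q\geq1$ we get $g'<\lambda_q$ at the final state, so \eqref{eq:general} is strict.

\paragraph{Part $(i)$.}
For $q=0$, combine \eqref{eq:general} with $v_S(0,0)\leq1$. Now let $M=2$. The plan $(0,0)$ gives $v_{s-1}(x,y)\leq v_{s-2}(y,y)$ for $x\leq y$. The plan $(y,y)$ then gives
\[v_s(x,x)\leq\max\{y-x/2,\ v_{s-2}(y,y)\}.\]
Apply this along the sequence $\phi_q(2-2^{1-j})$, $0\leq j\leq q$, to obtain $\theta(2,S)\leq\phi_q$.

\paragraph{Part $(ii)$.}
The strict inequality was proved above. For the rest of the proof write
\[\psi_q(x)=\tfrac12+(1-x)2^{-q-1},\qquad \delta=(1-x)2^{-q-1},\qquad y=\tfrac12(1+x).\]
Then $\psi_q(x)=\psi_{q-1}(y)=\frac12+\delta$ and $\psi_{q-1}(x)=\frac12+2\delta$.

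We show $v_{qM}(x,x)\leq\psi_q(x)$ by induction on $q$, the case $q=0$ being the definition. Take the plan with $k=M$, $d_0=d_M=y+\delta$ and $d_1=\dots=d_{M-1}=y$. Its first term is $d_0-x/2=\psi_q(x)$. By monotonicity, the terms with $u<M$ are at most $-\delta+\psi_{q-1}(x)=\psi_q(x)$. The term $u=M$ is at most $\psi_{q-1}(y)=\psi_q(x)$. Setting $x=0$ and using $S\geq qM$ gives the upper bound.

\paragraph{Part $(iii)$.}
Let $r_0=M-1$ and $r_q=\lfloor(M+3)2^{-q}\rfloor-3$ for $q\geq1$. Then $r_0\geq2r_1+2$, and $r_{q-1}\geq2r_q+3$ for $q\geq2$. We show that if $r_q\geq0$, then $v_s(g,x)\geq\psi_q(x)$ for all $s\leq qM+r_q$. We use induction on $q$ and then on $s$. The case $q=0$ is \eqref{eq:general}, and the case $x=1$ is clear.

Let $q\geq1$ and $x<1$. Since $1-g/2\geq\psi_q(x)$, suppose for a contradiction that a plan has value below $\psi_q(x)$. Its first term gives $d_0<y+\delta$. Also $k\geq M-1$, since otherwise $x_k=x$ and the term $u=k$ contradicts the induction on $s$.

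Call $u$ \emph{short} if $M+r_q-r_{q-1}\leq u\leq M-2$. There are $r_{q-1}-r_q-1$ such indices, all between $1$ and $k-1$. For each of them, $x_u=x$ and $s-u\leq(q-1)M+r_{q-1}$. The corresponding term of \eqref{eq:value} gives $d_u-d_0+\psi_{q-1}(x)<\psi_q(x)$. Hence $d_u<d_0-\delta<y$.

We also have $s-k\leq(q-1)M+r_{q-1}$. The term $u=k$ gives $\psi_{q-1}(x_k)<\psi_{q-1}(y)$, that is, $x_k>y$. So at least $M$ entries of the plan exceed $y$. None of them is short, and therefore
\begin{equation}\label{eq:count}
k+1\geq M+r_{q-1}-r_q-1.
\end{equation}

If $q=1$, then \eqref{eq:count} gives $k\geq M+r_1\geq s$, so $k=s$. The last term of \eqref{eq:value} is then $1-x_{k-1}/2$, which forces $x_{k-1}>y$. The same count applied to $d_0,\ldots,d_{k-1}$ gives $k\geq M+r_1+1>s$, a contradiction.

If $q\geq2$, then \eqref{eq:count} gives $k\geq M+r_q+1$, so $s-k<(q-1)M$. Moreover $1-x_k>1-y-\delta=(2^q-1)\delta$. By \eqref{eq:general}, the last term of \eqref{eq:value} is at least
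\[\frac12+\frac{(2^q-1)\delta}{2^q-2}>\psi_q(x),\]
again a contradiction. Together with part $(ii)$, this proves part $(iii)$. \qed

\end{document}
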